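\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,mathtools,bm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\def\sE{{\mathbb{E}}}
\def\sR{{\mathbb{R}}}
\def\vb{{\bm{b}}}
\def\vf{{\bm{f}}}
\def\vx{{\bm{x}}}
\def\vom{{\bm{\omega}}}
\def\shat{\hat{s}_{t,\delta_t}}
\def\vshat{\hat{\bm{s}}_{t,\delta_t}}
\def\Rd{R^{(d)}}

\title{On the Near-Optimality of Score Smoothing in Diffusion Models:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A diffusion model that learns its empirical score function exactly can only reproduce its training set. To explain why regularized networks behave differently, \citet{chen2026interpolation} proved that, for uniformly spaced data on a line, a smoothed piecewise-linear score minimizes a non-smoothness penalty up to a factor $1+8\sqrt{\epsilon}$ among all functions with score matching loss below $\epsilon$. We give a one-page proof of this theorem. Feasibility follows from a Lipschitz bound, and near-optimality follows from the trapezoid rule and the Cauchy--Schwarz inequality. The empirical score is never approximated, and no Gaussian tail is estimated. The proof covers any number of points, carries over to any ambient dimension, and gives an explicit range of noise levels. Its main inequality is sharp in the small-noise limit.
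\end{abstract}

\section{Introduction}
Score-based diffusion models (DMs) generate data by following a learned vector field from noise back to samples \citep{song2021sde}. The target of training is the \emph{empirical score function (ESF)}, but following the ESF itself leads back to the training set. Any new samples must therefore come from the way in which the neural network (NN) misses its target.

\citet{chen2026interpolation} made this precise for data on a line. In one dimension, weight decay in a two-layer ReLU NN corresponds to the penalty $\int|f''|$ \citep{savarese2019infinite}. Chen's main theorem says that an explicit piecewise-linear (PL) function, the \emph{Smoothed PL-ESF}, nearly minimizes this penalty under a constraint on the score matching loss. Denoising with that function then interpolates the training data. The original proof approximates the ESF by a discontinuous PL function, expands the loss asymptotically, and finds points near each datum where a competitor has prescribed signs and slopes. How much of this analysis does the theorem need?

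We show that all three steps can be avoided by looking only at Gaussian averages of the competitor. The paper contributes the following:
\begin{enumerate}
\item We prove the theorem at full strength, for $n\ge2$ uniformly spaced points in any dimension $d\ge1$, from two elementary non-asymptotic inequalities (Propositions~\ref{prop:main} and~\ref{prop:main_d}).
\item As by-products, we obtain an explicit threshold on the noise level, the exact small-noise limit of the optimal penalty (Proposition~\ref{prop:sharp}), and an extension to unevenly spaced data.
\end{enumerate}

Section~\ref{sec:background} recalls the two standard forms of the loss, and Section~\ref{sec:1d} treats the one-dimensional theorem, whose full proof is Appendix~\ref{app:main}. Section~\ref{sec:flow} records the consequence for the denoising dynamics, and Section~\ref{sec:d} treats higher dimensions. Appendix~\ref{app:related} discusses earlier work and compares the two proofs.

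\paragraph{Notations}
We put $[n]=\{1,\dots,n\}$ and $a_+=\max(a,0)$. The time is $t>0$, and $\sigma$ always stands for $\sqrt t$. The letter $Z$ denotes a standard Gaussian in the ambient space.

\section{Background}
\label{sec:background}
Given training points $y_1,\dots,y_n\in\sR^d$, let $X=y_K+\sigma Z$, where $K$ is uniform on $[n]$ and independent of $Z$. The density $p_t$ of $X$ is the \emph{noised empirical distribution}, and the ESF is $s_t=\nabla\log p_t$. For a score estimator $f:\sR^d\to\sR^d$, the \emph{score matching loss} and the \emph{denoising loss} are
\begin{equation}
L_t[f]\coloneqq t\,\sE\|f(X)-s_t(X)\|^2,\qquad D_t[f]\coloneqq\sE\|\sigma f(X)+Z\|^2 .
\end{equation}
They differ by a nonnegative constant \citep{vincent2011connection}:
\begin{equation}
\label{eq:vincent}
D_t[f]=L_t[f]+D_t[s_t].
\end{equation}
Indeed, differentiating $p_t$ gives Tweedie's formula $\sigma s_t(X)=-\sE[Z\mid X]$. Hence $\sigma s_t(X)+Z$ is orthogonal to every square-integrable function of $X$, and (\ref{eq:vincent}) is Pythagoras' theorem. (If $f(X)$ is not square-integrable, both sides are infinite.) Identity (\ref{eq:vincent}) is the only fact about the ESF that we use.

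\section{Score smoothing in one dimension}
\label{sec:1d}
Let $d=1$, $n\ge2$ and $y_{k+1}-y_k=2\Delta>0$, and write $z_k=y_k+\Delta$ for the midpoints. For $0<\delta<\Delta$, call $[y_k-\delta,y_k+\delta]$ the $k$-th \emph{plateau}, extending the first plateau to $-\infty$ and the last to $+\infty$. For $k\in[n-1]$, call $[y_k+\delta,y_{k+1}-\delta]$ the $k$-th \emph{ramp}. With $\Lambda\coloneqq\Delta/(\Delta-\delta)$, Chen's Smoothed PL-ESF can be written as
\begin{equation}
\label{eq:shat}
\hat s_{t,\delta}(x)=\frac{h_\delta(x)-x}{t},\qquad
h_\delta(x)\coloneqq
\begin{cases}
y_k&\text{on the $k$-th plateau},\\
z_k+\Lambda(x-z_k)&\text{on the $k$-th ramp}.
\end{cases}
\end{equation}
The function $h_\delta$ is continuous and $\Lambda$-Lipschitz.

\subsection{Near-optimality via the trapezoid rule}
The non-smoothness of $f$ is $R[f]\coloneqq\int_\sR|f''|$, meaning the total mass of the weak second derivative, or $+\infty$ if that derivative is not a finite measure. The function $\hat s_{t,\delta}$ has $2(n-1)$ kinks, each of size $\Lambda/t$, so
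\begin{equation}
\label{eq:Rhat}
t\,R[\hat s_{t,\delta}]=2(n-1)\Lambda .
\end{equation}
Regularized training is modeled by the variational problem
\begin{equation}
\label{eq:var}
r^*_{t,\epsilon}\coloneqq\inf\{R[f]:L_t[f]<\epsilon\},
\end{equation}
where $f$ ranges over functions that are twice differentiable off a finite set. Finally, let
\begin{equation}
F(\kappa)\coloneqq\sE\big[(|Z|-\kappa)_+^2\big].
\end{equation}
This is the function $F$ of \citet{chen2026interpolation}. It is a decreasing bijection from $[0,\infty)$ to $(0,1]$.

The following statement is Chen's Proposition~1, in its $n$-point form and with the threshold $t_1$ made explicit.

\begin{proposition}
\label{prop:main}
Let $0<\epsilon<0.015$ and $\kappa\ge F^{-1}(\epsilon)$. Set $\delta_t=\kappa\sqrt t$ and
\begin{equation}
\label{eq:t1}
t_1\coloneqq\Delta^2\min\Big\{1,\ \frac1{4n^2\kappa^2},\ \frac{F(\kappa)}{\kappa^2}\Big\}.
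\end{equation}
Then, whenever $0<t<t_1$,
\begin{enumerate}
\item $L_t[\shat]<\epsilon$;
\item $R[\shat]<(1+8\sqrt\epsilon)\,r^*_{t,\epsilon}$.
\end{enumerate}
\end{proposition}

\noindent\textbf{Outline of proof} (details in Appendix~\ref{app:main}):
We work with the denoising loss throughout. The Lipschitz property of $h_\delta$ bounds this loss for the Smoothed PL-ESF.

\begin{lemma}
\label{lem:upper}
If $0<\delta=\kappa\sqrt t<\Delta$, then $D_t[\hat s_{t,\delta}]\le\Lambda^2(1-1/n)F(\kappa)$.
\end{lemma}

For a competitor $f$ with small loss, let $g$ be its Gaussian smoothing. Then $g'$ is close to $-1/t$ on average over the training points, yet its integral from $y_1$ to $y_n$ is only of order $1/\sqrt t$. So the trapezoid rule with nodes $y_k$ integrates $g'$ badly, and this forces $g'$ to have large variation.

\begin{lemma}
\label{lem:lower}
For every $t>0$ and every $f:\sR\to\sR$ with $D_t[f]<\infty$,
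\begin{equation}
\label{eq:lower}
t\,R[f]\ \ge\ 2(n-1)-\sqrt{n\,(4n-6+2t/\Delta^2)\,D_t[f]}\,.
\end{equation}
\end{lemma}

Lemma~\ref{lem:upper} gives $D_t[\shat]<\epsilon$. By (\ref{eq:vincent}), this single bound shows both that $\shat$ is feasible and that $D_t[s_t]<\epsilon$. Every feasible $f$ therefore has $D_t[f]<2\epsilon$, and it remains to compare (\ref{eq:lower}) with (\ref{eq:Rhat}). \hfill$\square$

\subsection{Sharpness}
Lemma~\ref{lem:lower} loses nothing as $t\to0$. The next result, proved in Appendix~\ref{app:sharp}, is not needed for Proposition~\ref{prop:main}.

\begin{proposition}
\label{prop:sharp}
For $0<\epsilon\le1/4$, we have $\lim_{t\to0}t\,r^*_{t,\epsilon}=2(n-1)-\sqrt{n(4n-6)\epsilon}$.
\end{proposition}

Together with (\ref{eq:Rhat}), this gives
\[
\lim_{t\to0}\frac{R[\shat]}{r^*_{t,\epsilon}}=\frac1{1-\gamma_n\sqrt\epsilon},
\qquad \gamma_n\coloneqq\sqrt{1+\frac{n-2}{2(n-1)^2}}\in\big[1,\sqrt{9/8}\,\big].
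\]
In particular, the order $\sqrt\epsilon$ in Proposition~\ref{prop:main} cannot be improved.

\section{Interpolation effect on the denoising dynamics}
\label{sec:flow}
For completeness we recall why the Smoothed PL-ESF avoids memorization. Samples are generated by solving
\begin{equation}
\label{eq:ode}
\tfrac{d}{d\tau}x_\tau=-\tfrac12\hat s_{\tau,\delta_\tau}(x_\tau)
\end{equation}
backward in time. In the notation (\ref{eq:shat}), the solution found by \citet[Proposition~3]{chen2026interpolation} is a single formula, which we verify in Appendix~\ref{app:flow}.

\begin{proposition}
\label{prop:flow}
Let $0<t<\Delta^2/\kappa^2$ and $u=h_{\delta_t}(x_t)$. Then $x_\tau=u+\sqrt{\tau/t}\,(x_t-u)$ for $0\le\tau\le t$.
\end{proposition}

Thus the generated sample is $x_0=h_{\delta_t}(x_t)$. If $x_t\sim p_t$, the mass of each plateau goes to its training point. The mass of the $k$-th ramp spreads over $(y_k,y_{k+1})$ with the positive density $u\mapsto\Lambda^{-1}p_t(z_k+(u-z_k)/\Lambda)$.

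\section{Higher dimension: data on a line}
\label{sec:d}
Now let the training points be uniformly spaced on a line in $\sR^d$. For $\vf:\sR^d\to\sR^d$, Chen measures non-smoothness along the worst line:
\begin{equation}
\Rd[\vf]\coloneqq\sup_{\|\vom\|=1,\ \vb\in\sR^d}\ \int_\sR\Big\|\frac{d^2}{dx^2}\vf(x\vom+\vb)\Big\| ,
\end{equation}
with the derivative again taken weakly. Let $r^*_{t,\epsilon,d}$ be the infimum of $\Rd[\vf]$ over piecewise twice-differentiable $\vf$ with $L_t[\vf]<\epsilon$. Both $\Rd$ and $L_t$ are invariant under rigid changes of coordinates, so we may take the training points to be $(y_k,0,\dots,0)$ with $y_k$ as in Section~\ref{sec:1d}. The Smoothed PL-ESF is then
\[
\hat{\bm s}_{t,\delta}(\vx)\coloneqq\big(\hat s_{t,\delta}(x_1),\,-x_2/t,\,\dots,\,-x_d/t\big).
\]
The next statement is Chen's Proposition~4, again for $n$ points.

\begin{proposition}
\label{prop:main_d}
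Let $\epsilon,\kappa,\delta_t,t_1$ be as in Proposition~\ref{prop:main}. For every $d\ge1$ and $0<t<t_1$,
\[
L_t[\vshat]<\epsilon\qquad\text{and}\qquad\Rd[\vshat]<(1+8\sqrt\epsilon)\,r^*_{t,\epsilon,d}.
\]
\end{proposition}

Appendix~\ref{app:d} proves this by applying Lemma~\ref{lem:lower} on one line parallel to the data. Under the corresponding dynamics, the first coordinate follows Proposition~\ref{prop:flow} and the others are multiplied by $\sqrt{\tau/t}$, so the samples end on the data line.

\section{Conclusions and limitations}
The near-optimality of the Smoothed PL-ESF depends on only two numbers per training point: the Gaussian averages of a competitor's value and slope. The denoising loss controls these numbers, and the trapezoid rule converts them into an asymptotically sharp lower bound on the penalty.

The modeling limitations of the original result remain. Problem (\ref{eq:var}) is a proxy for NN training, the data lie on a line, and for $d>1$ the penalty $\Rd$ is not the weight norm of a two-layer NN. Moreover, a nearly optimal penalty value does not by itself imply closeness to a minimizer.

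\appendix

\section{Related works}
\label{app:related}

\subsection{The original proof}
The variational problem, the Smoothed PL-ESF and Propositions~\ref{prop:main}, \ref{prop:flow} and~\ref{prop:main_d} are due to \citet{chen2026interpolation}, apart from the explicit threshold. We know of no proof of the near-optimality theorem other than Chen's. Its one-dimensional part (Appendices~D and~E there) has three stages.
\begin{enumerate}
\item The ESF is shown to be exponentially close to a discontinuous PL function, using posterior-weight estimates and Gaussian tail bounds (Lemmas~7, 9 and~10 there). Our proof has no such stage, because the bound $D_t[s_t]<\epsilon$ that we need is a by-product of feasibility.
\item The loss of the Smoothed PL-ESF is expanded interval by interval, with an $O(\sqrt t)$ remainder (Lemma~2 and Proposition~6 there). That expansion is two-sided. The theorem needs only an upper bound, which Lemma~\ref{lem:upper} gets from one pointwise inequality.
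\item Arguments by contradiction, using numerical bounds on Gaussian integrals, produce three special points near each datum (Lemma~8 there). These yield an interlaced sequence of points at which the slope is alternately steep and nonnegative. Lemma~\ref{lem:lower} replaces this with an integration by parts and Cauchy--Schwarz. It also involves only the average loss, whereas the local lemma assumes that the loss at each individual datum is below $0.03$.
\end{enumerate}
We keep Chen's underlying intuition, that a feasible function has slope near $-1/t$ at the data. We also keep Chen's reduction from $d$ dimensions to one by slicing.

\subsection{Smoothness of scores and denoisers}
Smoothing the score to obtain new samples was proposed by \citet{scarvelis2023closed}. The staircase $h_\delta$ appears in \citet{zeno2023minimum} as the minimum-norm denoiser when an exact fit is required on separated noise intervals, and \citet{zeno2025diffusion} study the flows of such denoisers. The closest other lower bound is that of \citet{wu2025big}, who also work with the denoising loss on the line. In our normalization, they show that a two-layer NN with $D_t\le1/(16n)$ has a weighted version of $R$ at least of order $1/t$. Their bound gives the order of magnitude, while Proposition~\ref{prop:main} needs the leading constant.

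\subsection{Classical ingredients}
Identity (\ref{eq:vincent}) is from \citet{vincent2011connection}; for Tweedie's formula see \citet{efron2011tweedie}. The formula for $g'$ in Appendix~\ref{app:lower} is the Gaussian identity of \citet{stein1981estimation}. Inequality (\ref{eq:trap}) is Dragomir's trapezoid inequality for functions of bounded variation \citep[see][Theorem~A]{cerone2000trapezoid}, applied to $g'$. We derive each of these where it is used. Our contribution is to combine them into Lemma~\ref{lem:lower} and the proof below.

\section{Proof of Proposition~\ref{prop:main}}
\label{app:main}
Let $\eta=\delta_t/\Delta$, so that $\Lambda=1/(1-\eta)$. Since $t<t_1$ and $F(\kappa)\le\epsilon$, we have $t<\Delta^2$, $\eta<1/(2n)$ and $\eta<\sqrt\epsilon$. Thus $\Lambda^{-2}\ge1-2\eta>1-1/n$, and (\ref{eq:vincent}) and Lemma~\ref{lem:upper} give
\begin{equation}
\label{eq:both}
L_t[\shat]+D_t[s_t]=D_t[\shat]<F(\kappa)\le\epsilon .
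\end{equation}
This proves the first claim. It also shows that $D_t[s_t]<\epsilon$, so by (\ref{eq:vincent}) every feasible $f$ has $D_t[f]<2\epsilon$. As $n(4n-6+2t/\Delta^2)\le4n(n-1)\le8(n-1)^2$, Lemma~\ref{lem:lower} gives
\begin{equation}
\label{eq:imp}
D_t[f]<2\epsilon\quad\Longrightarrow\quad t\,R[f]\ge2(n-1)(1-2\sqrt\epsilon).
\end{equation}
Take the infimum over feasible $f$ and compare with (\ref{eq:Rhat}). Since $\sqrt\epsilon<1/8$,
\begin{equation}
\label{eq:ratio}
\frac{R[\shat]}{r^*_{t,\epsilon}}\le\frac1{(1-\eta)(1-2\sqrt\epsilon)}<\frac1{1-3\sqrt\epsilon}=1+\frac{3\sqrt\epsilon}{1-3\sqrt\epsilon}<1+5\sqrt\epsilon .
\end{equation}
This proves the second claim, with $5$ in place of $8$. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:upper}}
The function $h_\delta$ is $\Lambda$-Lipschitz and equals $y_k$ on $[y_k-\kappa\sigma,y_k+\kappa\sigma]$. Therefore
\[
|\sigma\hat s_{t,\delta}(y_k+\sigma Z)+Z|=\frac{|h_\delta(y_k+\sigma Z)-y_k|}{\sigma}\le\Lambda(|Z|-\kappa)_+ .
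\]
The left side vanishes if $k=1$ and $Z<0$, or if $k=n$ and $Z>0$. Its mean square is thus at most $\Lambda^2F(\kappa)$ for the $n-2$ interior points, and at most half of that for the two endpoints. Averaging over $k$ gives the lemma. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:lower}}
\label{app:lower}
We may assume $R[f]<\infty$, in which case $f$ agrees almost everywhere with a Lipschitz function. Let $g(x)=\sE f(x+\sigma Z)$. Then $g$ is smooth, and $R[g]\le R[f]$ because $g''$ is the convolution of $f''$ with a probability density. Differentiating that density gives $\sigma g'(x)=\sE[Zf(x+\sigma Z)]$. In terms of the residuals $e_k\coloneqq\sigma f(y_k+\sigma Z)+Z$, we therefore have
\begin{equation}
\label{eq:moments}
t\,g(y_k)=\sigma\,\sE e_k,\qquad t\,g'(y_k)=\sE[Ze_k]-1,\qquad\sum_{k=1}^n\sE e_k^2=nD_t[f].
\end{equation}
On $[y_k,y_{k+1}]$ we have $|z_k-x|\le\Delta$, so integration by parts gives
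\begin{equation}
\label{eq:trap}
\int_{y_k}^{y_{k+1}}|g''(x)|\,dx\ge\int_{y_k}^{y_{k+1}}\frac{z_k-x}{\Delta}\,g''(x)\,dx
=\frac{g(y_{k+1})-g(y_k)}{\Delta}-g'(y_k)-g'(y_{k+1}).
\end{equation}
Sum over $k\in[n-1]$, multiply by $t$ and substitute (\ref{eq:moments}). With the vectors $w=(1,2,\dots,2,1)$ and $v=(\sigma/\Delta)(1,0,\dots,0,-1)$ in $\sR^n$, the result is
\[
t\,R[f]\ \ge\ 2(n-1)-\sum_{k=1}^n\sE\big[(w_kZ+v_k)\,e_k\big]
\ \ge\ 2(n-1)-\sqrt{\big(\|w\|^2+\|v\|^2\big)\,nD_t[f]}\,,
\]
where the second step is Cauchy--Schwarz. Finally, $\|w\|^2=4n-6$ and $\|v\|^2=2t/\Delta^2$. \hfill$\square$

\section{Proof of Proposition~\ref{prop:main_d}}
\label{app:d}
For $i\ge2$ we have $X_i=\sigma Z_i$, so the $i$-th coordinate of $\sigma\vshat(X)+Z$ is zero. Hence $D_t[\vshat]=D_t[\shat]<\epsilon$ by (\ref{eq:both}). As before, (\ref{eq:vincent}) now shows that $\vshat$ is feasible and that every feasible $\vf$ has $D_t[\vf]<2\epsilon$.

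Given such an $\vf$, let $f_\vb(x)$ be the first coordinate of $\vf(x,\vb)$, for $\vb\in\sR^{d-1}$. By Tonelli's theorem, the average of the one-dimensional loss $D_t[f_\vb]$ over $\vb=\sigma(Z_2,\dots,Z_d)$ is at most $D_t[\vf]$. So $D_t[f_\vb]<2\epsilon$ for some $\vb$, and (\ref{eq:imp}) gives
\[
t\,\Rd[\vf]\ge t\,R[f_\vb]\ge2(n-1)(1-2\sqrt\epsilon).
\]
On a line with unit direction $\vom$, the first coordinate of $\vshat$ has penalty $|\omega_1|R[\shat]$, and the other coordinates are affine. Thus $\Rd[\vshat]=R[\shat]$, and the computation (\ref{eq:ratio}) applies unchanged. \hfill$\square$

\section{Proof of Proposition~\ref{prop:flow}}
\label{app:flow}
Define $x_\tau$ by the stated formula. We claim that $h_{\delta_\tau}(x_\tau)=u$ for $0<\tau\le t$. If $x_t$ is on the $k$-th plateau, then $u=y_k$, and both $x_\tau$ and the plateau are scaled about $y_k$ by $\sqrt{\tau/t}$. If $x_t$ is on the $k$-th ramp, then $|u-z_k|\le\Delta$ and $x_t-u=-(\delta_t/\Delta)(u-z_k)$. Hence $x_\tau-z_k=(1-\delta_\tau/\Delta)(u-z_k)$, so $x_\tau$ is the point of the $k$-th ramp that $h_{\delta_\tau}$ sends to $u$. This proves the claim, and therefore
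\[
\tfrac{d}{d\tau}x_\tau=\frac{x_\tau-u}{2\tau}=-\tfrac12\hat s_{\tau,\delta_\tau}(x_\tau).
\]
The solution is unique because the vector field is Lipschitz in $x$, uniformly on compact subsets of $(0,t]$. Its value at $\tau=0$ is obtained by continuity. \hfill$\square$

\section{Proof of Proposition~\ref{prop:sharp}}
\label{app:sharp}
By (\ref{eq:vincent}) and Lemma~\ref{lem:upper}, $\limsup_{t\to0}D_t[s_t]\le F(\kappa)$ for every $\kappa>0$, so $D_t[s_t]\to0$. Every feasible $f$ has $D_t[f]<\epsilon+D_t[s_t]$. Lemma~\ref{lem:lower} thus gives $\liminf_{t\to0}t\,r^*_{t,\epsilon}\ge2(n-1)-\sqrt{n(4n-6)\epsilon}$.

For the reverse inequality, we make the Cauchy--Schwarz step asymptotically tight. Fix $0<\theta<\sqrt{n\epsilon/(4n-6)}$. Since $n\le4n-6$ and $\epsilon\le1/4$, we have $\theta<1/2$, so $a_k\coloneqq1-\theta w_k\in(0,1)$, with $w$ as in Appendix~\ref{app:lower}. Take $\delta=t^{1/4}$, with $t$ small enough that $\delta\le\Delta/2$. Let $f_t$ be the continuous function that equals $-a_k(x-y_k)/t$ on the $k$-th plateau and is affine on each ramp. Its slope on the $k$-th ramp is $(a_k+a_{k+1})\delta/(2t(\Delta-\delta))\in[0,1/t]$. Adding up its kinks gives
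\[
t\,R[f_t]=\Lambda\sum_{k=1}^{n-1}(a_k+a_{k+1})\ \longrightarrow\ 2(n-1)-\theta(4n-6)\qquad\text{as }t\to0.
\]
The residual $\sigma f_t(y_k+\sigma Z)+Z$ equals $\theta w_kZ$ when $|Z|\le t^{-1/4}$. It is always bounded in absolute value by $2|Z|$, because $f_t$ is $(1/t)$-Lipschitz and vanishes at $y_k$. By dominated convergence, $D_t[f_t]\to\theta^2(4n-6)/n<\epsilon$. Since $L_t\le D_t$, the function $f_t$ is feasible for all small $t$. Letting $\theta$ increase to $\sqrt{n\epsilon/(4n-6)}$ finishes the proof. \hfill$\square$

\section{Generalization to uneven spacing}
Let $y_1<\dots<y_n$ be arbitrary, with half-gaps $\Delta_k=(y_{k+1}-y_k)/2$, midpoints $z_k=y_k+\Delta_k$ and $\Delta\coloneqq\min_k\Delta_k$. Define $h_\delta$ as in (\ref{eq:shat}), with slope $\Delta_k/(\Delta_k-\delta)\le\Lambda$ on the $k$-th ramp. Then Propositions~\ref{prop:main} and~\ref{prop:main_d} hold for $t<\min\{t_1,2\Delta^2/n\}$.

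Indeed, Lemma~\ref{lem:upper} is unchanged, and (\ref{eq:Rhat}) holds with $\le$ in place of $=$. In (\ref{eq:trap}) we replace $\Delta$ by $\Delta_k$. This changes only the vector $v$, which becomes $v_k=\sigma(1/\Delta_k-1/\Delta_{k-1})$ with the convention $1/\Delta_0=1/\Delta_n=0$. Now $\|v\|^2\le nt/\Delta^2\le2$, and the bound $\|v\|^2\le2$ is all that (\ref{eq:imp}) requires. The rest of Appendices~\ref{app:main} and~\ref{app:d} applies as written.

\end{document}
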